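# Regression through three uncertain curves: How Wasserstein barycenters of Gaussian processes depend on their weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein kernel regression of Gaussian processes (GPs) fixes the observed processes and varies the weights of their barycenter. We show that, from three observations on, little beyond continuity can be guaranteed for the result. Consider $N$ non-degenerate centered GPs that share a law on a subregion of the index set, and let the weights range over a compact subset of the open simplex. If the barycenters are non-degenerate, their relative covariance on the subregion is strongly continuous in the weights and obeys two bounds given by the triangle inequality. For $N\ge3$, and a subregion that is neither null nor of full measure, we prove a converse: every strongly continuous family obeying these bounds with a uniform margin occurs exactly. In particular, a regression curve through three GPs can have infinite Hausdorff dimension. The construction also gives two lower bounds. In dimension $d$, three Gaussians of trace at most one can have a barycenter curve of length $\Omega(2^{d/3})$. In infinite dimensions, finite-dimensional barycenters can converge arbitrarily slowly, even for GPs with analytic sample paths.

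## 1 Introduction

A *Gaussian process* (GP) describes a curve together with its uncertainty. Mallasto and Feragen [12] proposed averaging such curves by their 2-Wasserstein barycenter. They showed that a non-degenerate barycenter varies continuously with the population and is the limit of finite-dimensional barycenters. They then used barycenters with time-dependent weights to regress yearly temperature GPs against time. To interpret such a regression, one would like to know how much structure the averaging can create by itself.

With two observations it creates very little, as the barycenter moves along a geodesic. Now take three observations, at times $-1,0,1$, and a Gaussian smoothing kernel of bandwidth 2. Choose a season $Y$, a non-degenerate covariance $\Gamma$ on $Y$, and *any* continuous function $v>0$ on $[-1,1]$. We will construct three GPs, identical in law during that season, whose regression at time $t$ has covariance exactly $v(t)\Gamma$ on $Y$. The weights are analytic in $t$ and the data agree on $Y$, yet the width of the confidence band on $Y$ follows a graph of our choice.

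**We contribute** the following results for centered, non-degenerate GPs.

i) For $N\ge3$ GPs that agree in law on a subregion, we determine which functions of the weights arise as the restriction of a non-degenerate barycenter. On compact sets of positive weights, our necessary and sufficient conditions differ only by an arbitrarily small margin (Theorem 1).

ii) Along any non-constant path of positive weights, the barycenter of three suitable Gaussians in dimension $3k+8$ makes $2^k$ oscillations of fixed size. Along a segment in dimension $d$, at most $2^{O(d^2)}$ are possible (Theorem 9).

iii) No smoothness assumption of the form $K_i\le\Lambda$, with $\Lambda$ an injective covariance operator, gives a modulus of continuity in the weights or a rate in the convergence theorem [12, Thm. 9]. The lower bound covers every approximation by three non-degenerate Gaussians on an $n$-dimensional subspace (Theorem 10).

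**Related work.** Barycenters were introduced by Agueh and Carlier [1]. Qualitative stability is proved in [11], and for GPs in [12, 13, 15]. Zemel [18] showed that non-degenerate GPs can have a degenerate barycenter. Our examples are of a different kind, as all their barycenters are non-degenerate.

Quantitative results need further assumptions. For positive definite matrices, and for operators bounded away from zero, the barycenter equation has an invertible derivative [9, 10]. In a fixed dimension the barycenter is therefore analytic in the weights, by the implicit function theorem. For measures on a ball of $\mathbb R^d$ satisfying density and domain conditions, Carlier, Delalande and Mérigot [6] prove a bound that gives Hölder exponent $1/5$ in the weights. They also show instability under perturbation of the *inputs*, using nearly tied transport plans, and we borrow the idea of breaking a tie. We know of no earlier lower bound or realization theorem for fixed Gaussian inputs and varying weights. Dependence on the weights also underlies barycentric coordinates and dictionary learning [5, 7, 16].

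General parametric convex programs can produce arbitrary continuous functions [4], and parametric quadratic programs can have exponentially complex solution paths [8]. Here the program is prescribed, and only three covariances may be chosen. Our exponential example uses the familiar iteration of a folding map, as in [17]. Our passage to infinite dimensions uses the averaging behind quasicentral approximate units [3].

**Structure.** Sec. 2 collects the facts we use about barycenters. Sec. 3 proves the realization theorem and the lower bounds. Sec. 4 applies the realization theorem to kernel regression, and Sec. 5 discusses what remains open.

## 2 Prerequisites

**Gaussian processes.** Let $X$ be a compact subset of a Euclidean space and let $\mathcal H=L^2(X)$. Fix a measurable $Y\subset X$ such that $Y$ and $X\setminus Y$ have positive Lebesgue measure, and put $\mathcal H_0=L^2(Y)\subset\mathcal H$.

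A *covariance operator* is a positive self-adjoint operator of trace class. Barycenters average mean functions linearly, so all our Gaussians are centered. We call $f\sim\mathcal{GP}(0,K)$ *non-degenerate* if $K$ is injective. The restriction of $f$ to $Y$ has covariance $K|_Y$, the compression of $K$ to $\mathcal H_0$.

Write $\sigma_h(f)=\langle Kh,h\rangle^{1/2}$. The triangle inequality in $L^2$, applied to an optimal plan, gives
$$|\sigma_h(f)-\sigma_h(g)|\le W_2(f,g)\qquad\text{for }\|h\|=1. \tag{1}$$
Norms of matrices and operators are operator norms. A family of operators $M(\xi)$ is *strongly continuous* if $\xi\mapsto M(\xi)h$ is continuous for each $h$. Over a compact parameter set, such a family is uniformly bounded.

**Barycenters and couplings.** Let $\Delta=\{\xi\in(0,1)^N:\sum_i\xi_i=1\}$. Throughout, $D\subset\Delta$ is compact and non-empty. The *barycenter* $\bar f(\xi)$ minimizes $\sum_i\xi_iW_2^2(f_i,\cdot)$. A coupling of $f_1,\dots,f_N$ is *optimal* at $\xi$ if it maximizes $\mathbb E\|\sum_i\xi_if_i\|^2$. We use the following facts for non-degenerate $f_i\sim\mathcal{GP}(0,K_i)$.

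**(B1)** The barycenter exists, is unique, and is Gaussian, with covariance denoted $\bar K(\xi)$. Under an optimal coupling, $\sum_i\xi_if_i$ has the law of the barycenter and forms an optimal transport plan with each $f_i$ [1, 12, 13].

**(B2)** The optimal plan from a non-degenerate Gaussian measure on a separable Hilbert space to a measure with finite second moment is unique and induced by a map [2, Thm. 6.2.10].

**(B3)** In $\mathbb R^d$, $\bar K(\xi)$ is the only positive definite $S$ for which there are positive definite $T_i$ with
$$T_iST_i=K_i,\qquad\sum_i\xi_iT_i=I \tag{2}$$
[1, Thm. 6.1]. By (B1) and (B2), the optimal coupling is then unique. We denote its cross-covariances by $\Sigma_{ij}(\xi)$, so that $\bar K=\sum_{ij}\xi_i\xi_j\Sigma_{ij}$. They are continuous in $\xi$, because they form the unique maximizer of a jointly continuous function over a fixed compact set.

**(B4)** If $K_i=\bigoplus_kK_i^k$ for a common orthogonal decomposition, then $\bar K(\xi)=\bigoplus_k\bar K^k(\xi)$. Indeed, the objective is a sum over blocks, so it is optimal to couple each block optimally and the blocks independently. If all blocks are finite-dimensional, $\bar K(\xi)$ is injective by (B3).

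## 3 The barycenter as a function of its weights

Put
$$b(\xi)=\big(\max\{0,\;2\max_i\xi_i-1\}\big)^2 .$$
This is the minimum of $\|\sum_i\xi_iz_i\|^2$ over unit vectors $z_i$. If no weight exceeds $1/2$, it is attained by a closed planar polygon with side lengths $\xi_i$. Otherwise it is attained by collinear vectors.

Our main result is the following. Part (b) will be deduced from Props. 6 and 8.

**Theorem 1.** *Let $\Gamma$ be an injective covariance operator on $L^2(Y)$.*

*(a) Let $f_1,\dots,f_N$ be non-degenerate GPs on $X$ with $K_i|_Y=\Gamma$ for all $i$, whose barycenter is non-degenerate for all $\xi\in D$. Then*
$$\bar K(\xi)|_Y=\Gamma^{1/2}M(\xi)\Gamma^{1/2},\qquad\xi\in D, \tag{3}$$
*for a strongly continuous self-adjoint family $M$ with $b(\xi)I\le M(\xi)\le I$.*

*(b) Let $N\ge3$, and let $M$ be any strongly continuous self-adjoint family on $D$ with*
$$(b(\xi)+c)I\le M(\xi)\le(1-c)I$$
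*for some $c>0$. Then (3) holds for some GPs $f_1,\dots,f_N$ satisfying the assumptions of (a).*

**Remark 2.** *Three processes are needed. For $N=2$ the barycenter runs along a geodesic at constant speed, so $\sigma_h(\bar f(\xi))$ is Lipschitz in $\xi$ by (1). The restriction to a subregion is needed too. For any inputs, $\operatorname{Tr}\bar K(\xi)$ is a maximum of convex quadratic functions of $\xi$ by (B1), so it is convex.*

**Programming the optimal coupling.** If the inputs lie in mutually orthogonal subspaces, every coupling is optimal. An arbitrarily small perturbation then decides which coupling is used. We show that a hierarchy of such perturbations can carry out Gram–Schmidt steps that depend on the weights.

Let $L=L_1\sqcup\dots\sqcup L_N$ be a finite set of labels. For $a\in L_i$, we say that $a$ has *color* $i$, and we write $\xi_{(a)}=\xi_i$. Let $\mathcal G_L$ be the compact set of Gram matrices of families $(v_a)_{a\in L}$ in which the vectors of each color are orthonormal. A *score* is a function on $D\times\mathcal G_L$ of the form
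$$\Phi(\xi,G)=\sum_{a,a'\in L}C_{aa'}\,\xi_{(a)}\xi_{(a')}\,G_{aa'},$$
where $C$ is a constant real symmetric matrix.

**Definition 3.** *A* system *is a family of continuous maps $v_a:D\to\mathbb R^n$, $a\in L$, that is orthonormal within each color at every $\xi$. Let $G^*(\xi)$ be its Gram matrix. A score $\Phi$ has* accuracy $\varepsilon$ *if, for all $\xi\in D$ and $G\in\mathcal G_L$,*
$$\Phi(\xi,G)\ge\max_{\mathcal G_L}\Phi(\xi,\cdot)-1\quad\Longrightarrow\quad\|G-G^*(\xi)\|\le\varepsilon .$$
*The system is* attainable *if it has a score of accuracy $\varepsilon$ for every $\varepsilon>0$.*

The standard basis of $\mathbb R^n$, all in color 1, is attainable because $\mathcal G_L$ is then a single point. All our systems are grown from it by one operation.

**Lemma 4 (Gram–Schmidt step).** *Take an attainable system, a color $j$, and constants $\alpha_a$. Put*
$$u=\sum_{a\notin L_j}\alpha_a\frac{\xi_{(a)}}{\xi_1}\,v_a ,$$
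*and let $u'$ be the component of $u$ orthogonal to the vectors of color $j$. If $u'$ vanishes nowhere on $D$, then adding $u'/\|u'\|$ to color $j$ gives an attainable system.*

*Proof.* Add a label of color $j$, and write $w$ for a vector carrying it. Then $\Psi=\xi_1\xi_j\langle u,w\rangle$ is a score on the enlarged label set. Let $B$ be a bound for $|\Psi|$.

For any $G\in\mathcal G_L$, define $u$ and $u'$ using vectors with Gram matrix $G$. Then
$$\|u'\|^2=\|u\|^2-\sum_{a\in L_j}\langle u,v_a\rangle^2$$
is continuous in $(\xi,G)$. Every $G$ extends to the enlarged label set, and each extension satisfies $\langle u,w\rangle=\langle u',w\rangle$. The maximum of $\Psi$ over the extensions of $G$ is therefore $\xi_1\xi_j\|u'\|$. If $u'\ne0$, it is attained only by $w=u'/\|u'\|$.

Let $\Phi_k$ have accuracy $1/k$ for the old system, and set
$$\Phi_k^+=(2kB+1)\Phi_k+k\Psi .$$
Suppose that $G_k^+$ is within 1 of maximizing $\Phi_k^+(\xi^k,\cdot)$, and let $G_k$ be its restriction to $L$.

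Comparison with an extension of a maximizer of $\Phi_k(\xi^k,\cdot)$ shows that $G_k$ is within 1 of maximizing $\Phi_k(\xi^k,\cdot)$. Hence $\|G_k-G^*(\xi^k)\|\le1/k$. Comparison with the other extensions of $G_k$ shows that $G_k^+$ is within $1/k$ of maximizing $\Psi(\xi^k,\cdot)$ among them.

Thus, at any limit point $(\xi,G^+)$ of $(\xi^k,G_k^+)$, the matrix $G^+$ extends $G^*(\xi)$ and maximizes $\Psi$ among such extensions. It is therefore the Gram matrix of the new system at $\xi$. By compactness, the accuracy of $\Phi_k^+$ tends to zero. □

The next lemma turns an attainable system into Gaussians, in a dimension that does not depend on the accuracy.

**Lemma 5.** *Take an attainable system with $m$ marked vectors in each color, forming the columns of matrices $V_1(\xi),\dots,V_N(\xi)$. Let $B_1,\dots,B_N$ be $m\times m$ matrices. Write $\mathbb R^d=(\mathbb R^m)^N\oplus\mathbb R^L$, let $\iota_i$ be the inclusion of the $i$th copy of $\mathbb R^m$, and define the isometry $J=N^{-1/2}\sum_i\iota_i$. For every $\varepsilon>0$ there are positive definite $K_1,\dots,K_N$ on $\mathbb R^d$ such that, for all $i,j$ and $\xi\in D$,*
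$$\|K_i-N\iota_iB_iB_i^T\iota_i^T\|\le\varepsilon,\qquad\|J^T\Sigma_{ij}(\xi)J-B_iV_i(\xi)^TV_j(\xi)B_j^T\|\le\varepsilon .$$

*Proof.* Take a score $\Phi$ of accuracy $\eta$, with matrix $C$. Adding a multiple of $I$ to $C$ changes $\Phi$ by a function of $\xi$ alone. So we may assume $C=A^TA$ with $A\in\mathbb R^{L\times L}$. Let $A_i$ consist of the columns of $A$ of color $i$.

Let $Z_i$ be standard normal in $\mathbb R^{L_i}$, with marked coordinates $Z_i'$. Let $\zeta_i$ be standard normal in $\mathbb R^d$ and independent of $Z_i$. For $0<\delta<1$, put
$$f_i=\sqrt N\,\iota_iB_iZ_i'+\delta A_iZ_i+\delta^3\zeta_i ,$$
with the middle term in the summand $\mathbb R^L$. Its covariance $K_i$ is positive definite and equals $N\iota_iB_iB_i^T\iota_i^T+O(\delta)$.

Under any coupling of the pairs $(Z_i,\zeta_i)$, the covariance $G$ of $(Z_1,\dots,Z_N)$ lies in $\mathcal G_L$, and every element of $\mathcal G_L$ occurs. Since the summands of $\mathbb R^d$ are orthogonal,
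$$\mathbb E\Big\|\sum_i\xi_if_i\Big\|^2=N\sum_i\xi_i^2\operatorname{Tr}B_iB_i^T+\delta^2\Phi(\xi,G)+O(\delta^3), \tag{4}$$
uniformly in $\xi$ and in the coupling.

Lift the optimal coupling of the $f_i$ to a coupling of the pairs, by drawing each pair from its conditional law given $f_i$. By (4), the resulting $G$ is within $O(\delta)$ of maximizing $\Phi(\xi,\cdot)$. For small $\delta$ this gives $\|G-G^*(\xi)\|\le\eta$ on $D$. Finally, $J^Tf_i=B_iZ_i'+\delta^3J^T\zeta_i$. The claim follows by choosing first $\eta$ and then $\delta$ small. □

Each Gram–Schmidt step imposes one linear equation on all later vectors of its color. We use these equations to evaluate polynomials.

**Proposition 6.** *Let $N\ge3$. Let $S(\xi)=(S_{ij}(\xi))_{i,j\le N}$ be a continuous family of positive semidefinite matrices on $D$, with $m\times m$ blocks, whose diagonal blocks do not depend on $\xi$. For every $\varepsilon>0$ there are $d>m$, an isometry $J:\mathbb R^m\to\mathbb R^d$, and positive definite $K_1,\dots,K_N$ on $\mathbb R^d$ with*
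$$\sup_{\xi\in D}\big\|(J^T\Sigma_{ij}(\xi)J)_{ij}-S(\xi)\big\|\le\varepsilon,\qquad\operatorname{Tr}K_i\le N\operatorname{Tr}S_{ii}+\varepsilon .$$

*Proof.* After adding a small multiple of $I$, we may assume that $S$ is positive definite. Put $B_i=S_{ii}^{1/2}$. Cholesky factorization gives
$$B_i^{-1}S_{ij}(\xi)B_j^{-1}=U_i(\xi)^TU_j(\xi).$$
Here each $U_j$ is continuous and has $m$ orthonormal columns in $\mathcal O=\mathbb R^{Nm}$, and the columns of $U_1$ are the first $m$ standard basis vectors. By Lemma 5, it suffices to find an attainable system, in a space containing $\mathcal O$, whose marked matrices $V_j$ are uniformly as close to $U_j$ as we wish.

*Polynomials.* Fix $j\ge2$ and consider the functions
$$\mu_{i,\tau}(\xi)=\frac{\xi_i}{\sqrt{\xi_1^2+\tau\xi_j^2}},\qquad i\notin\{1,j\},\quad\tau\in\{0,1\}.$$
As $N\ge3$, there is at least one such $i$. These functions determine every ratio $\xi_l/\xi_1$, so they separate the points of $D$. Given $0<\eta<1$, the Stone–Weierstrass theorem gives a matrix $P(\xi)$ of polynomials in them with $\|P-U_j\|\le\eta$ on $D$.

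We evaluate $z\mapsto P(\xi)z$ in a coordinate space $\mathcal W_j$. It has $m$ input coordinates, which hold $z$, and three further coordinates for each *gate* in a finite list. A gate has a multiplier $\mu_{i,\tau}$, an earlier coordinate $p$, and three new coordinates $q,r,s$. Its equations are
$$x_q=0,\qquad x_r=x_p,\qquad x_s=\mu_{i,\tau}(\xi)\,x_p . \tag{5}$$
Use enough gates that every product of an input with a monomial of $P$ is the value of some coordinate. There is then a constant linear map $Q:\mathcal W_j\to\mathcal O$ such that $Qx=P(\xi)z$ whenever $x$ has input $z$ and satisfies all gate equations.

Make these choices for each $j\ge2$. Start with the standard basis of $\mathcal O\oplus\mathcal W_2\oplus\dots\oplus\mathcal W_N$ in color 1, and mark the columns of $U_1$. Then perform the following two stages for $j=2,\dots,N$ in turn.

*Imposing the equations.* For each gate of $\mathcal W_j$, in order, apply Lemma 4 four times:

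| step | color | $u$ |
|---|---|---|
| 1 | $j$ | $e_q$ |
| 2 | $i$ | $e_r+\tau(\xi_j/\xi_1)e_q$ |
| 3 | $j$ | $e_r-e_p$ |
| 4 | $j$ | $e_s-(\xi_i/\xi_1)y$ |

Before step 1, only color 1 involves the coordinates $q,r,s$. So step 1 adds $e_q$ itself to color $j$, and step 2 uses this copy of $e_q$. For the same reason, step 2 adds to color $i$ the vector
$$y=\frac{\xi_1e_r+\tau\xi_je_q}{\sqrt{\xi_1^2+\tau\xi_j^2}},$$
which is used in step 4. Steps 3 and 4 are allowed because the coordinates $r$ and $s$, respectively, are new to color $j$. A vector $x$ is orthogonal to the vectors $u$ of steps 1, 3 and 4 exactly when (5) holds.

Next fix $\lambda>0$. For each basis vector $e_o$ of $\mathcal O$, apply Lemma 4 in color $j$ with $u=e_o-\lambda Q^Te_o$. This is allowed because the coordinate $o$ is new to color $j$.

The different values of $j$ do not interfere. While another value $j'$ is treated, color $j$ only receives vectors $y\in\mathcal W_{j'}$, and these are orthogonal to $\mathcal O\oplus\mathcal W_j$. Hence the vectors of $\mathcal O\oplus\mathcal W_j$ orthogonal to color $j$ are now exactly the vectors $\Omega(\xi)z$, $z\in\mathbb R^m$, defined as follows. The $\mathcal W_j$-component of $\Omega(\xi)z$ is the solution of the gate equations with input $z$, and its $\mathcal O$-component is $\lambda P(\xi)z$.

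*Reading the solution.* Apply Lemma 4 in color $j$ another $m$ times, with $u$ running through the basis vectors of the input coordinates. Mark the $m$ new vectors.

The input rows of $\Omega$ form the identity matrix. So the projections of these $u$ onto the range of $\Omega$ are the columns of $\Omega(\Omega^T\Omega)^{-1}$. They are linearly independent, so the steps are allowed, and $V_j$ is their Gram–Schmidt orthonormalization.

The $\mathcal W_j$-component of $\Omega$ does not depend on $\lambda$. Therefore, regarding $P$ as a map into the whole space,
$$\lambda\,\Omega(\Omega^T\Omega)^{-1}\longrightarrow P(P^TP)^{-1}\qquad(\lambda\to\infty)$$
uniformly on $D$. The limit is $U_j+O(\eta)$, and $U_j$ has orthonormal columns. Taking $\eta$ small and then $\lambda$ large makes $V_j$ uniformly close to $U_j$. □

**From approximation to equality.** We now correct the error of Prop. 6 by infinitely many independent blocks. Let $P_n$ be the projection onto the first $n$ vectors of an eigenbasis of $\Gamma$. Operators on $\mathcal H_0$ act on $\mathcal H_0^N$ componentwise.

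Call a self-adjoint family $R(\xi)$, $\xi\in D$, on $\mathcal H_0^N$ *admissible* if it is strongly continuous, its diagonal blocks do not depend on $\xi$, and $R(\xi)\ge cI$ for some $c>0$.

**Lemma 7.** *Let $R$ be admissible, $l\in\mathbb N$ and $\eta>0$. There are $n\ge l$ and an operator $\chi$, diagonal in the eigenbasis of $\Gamma$, with $P_l\le\chi\le P_n$ and*
$$R(\xi)-\chi R(\xi)\chi\ge-\eta I\qquad\text{on }D.$$

*Proof.* Let $\|R\|\le C$ on $D$, and fix $r\in\mathbb N$. For each $x$, the set $\{R(\xi)x:\xi\in D\}$ is compact. We can therefore choose $l=l_0<l_1<\dots<l_{r+1}$ such that the projections $\Pi_k=P_{l_k}$ satisfy $\|(I-\Pi_{k+1})R\,\Pi_k\|\le1/r$ on $D$ for $0\le k\le r$.

Put $Q_k=\Pi_k-\Pi_{k-1}$. For $1\le k\le r$,
$$(I-\Pi_k)R\,\Pi_k=Q_{k+1}RQ_k+(I-\Pi_{k+1})R\,\Pi_k+Q_{k+1}R\,\Pi_{k-1}.$$
The last two terms have norm at most $1/r$ each. By orthogonality, $\|\sum_kQ_{k+1}RQ_k\|\le C$. The commutator $[R,\Pi_k]$ is the left-hand side minus its adjoint. Hence
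$$\Theta=\frac{\pi}{2r}\sum_{k=1}^r(I-\Pi_k)\qquad\text{satisfies}\qquad\|[R,\Theta]\|\le\frac{\pi(C+2)}r .$$
Since $\|[R,e^{\pm\mathrm i\Theta}]\|\le\|[R,\Theta]\|$, the same bound holds for the commutators of $R$ with $\chi=\cos\Theta$ and $\psi=\sin\Theta$. We have $P_l\le\chi\le\Pi_r$, and
$$R-\chi R\chi=\psi R\psi+\chi[\chi,R]+\psi[\psi,R]\ge-\frac{2\pi(C+2)}rI .$$
Now take $r$ large. □

**Proposition 8.** *Let $N\ge3$ and let $R$ be admissible. There are non-degenerate GPs on $X$, with non-degenerate barycenters, such that for all $\xi\in D$,*
$$K_i|_Y=\Gamma^{1/2}R_{ii}\Gamma^{1/2},\qquad\bar K(\xi)|_Y=\sum_{i,j}\xi_i\xi_j\,\Gamma^{1/2}R_{ij}(\xi)\Gamma^{1/2}.$$

*Proof.* Put $R^1=R$ and $n_0=0$. We construct admissible remainders $R^k$, integers $n_1<n_2<\cdots$, and finite-dimensional blocks.

*One block.* Suppose $R^k$ is admissible, with $cI\le R^k\le CI$. Choose $\theta\in(0,1)$ and $l>n_{k-1}$ such that
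$$\theta NC\operatorname{Tr}\Gamma\le4^{-k-2},\qquad NC\operatorname{Tr}\big(\Gamma(I-P_l)\big)\le4^{-k-2}, \tag{6}$$
with traces over $\mathcal H_0$. Lemma 7 with $\eta=\theta c/3$ gives $\chi$ and an integer $n_k\ge l$. Define
$$H_k=\sum_{p=1}^k2^{-(k-p+1)/2}\,(P_{n_p}-P_{n_{p-1}}).$$
On the range of $P_{n_k}$ we have $H_k^2\ge2^{-k}I$. All inverses below are taken on this range.

Apply Prop. 6 there to the family
$$(1-\theta)\,H_k^{-1}\Gamma^{1/2}\chi R^k\chi\,\Gamma^{1/2}H_k^{-1}.$$
This gives matrices $K_i^k$ on $\mathbb R^{d_k}$ with $d_k>n_k$, their optimal cross-covariances $\Sigma^k_{ij}$, and an isometry $J_k$. Put
$$S^k_{ij}=H_kJ_k^T\Sigma_{ij}^kJ_kH_k,\qquad E=\Gamma^{-1/2}S^k\Gamma^{-1/2}-(1-\theta)\chi R^k\chi .$$
The operators $\Gamma$, $\chi$ and $H_k$ commute. So, with a small enough error in Prop. 6,
$$\sup_D\|E\|\le\theta c/3,\qquad\operatorname{Tr}K_i^k\le N2^k\sup_D\operatorname{Tr}(\Gamma R^k)+2^{-k}. \tag{7}$$

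Now set
$$R^{k+1}=R^k-\Gamma^{-1/2}S^k\Gamma^{-1/2}=\theta R^k+(1-\theta)(R^k-\chi R^k\chi)-E .$$
The first expression and (B3) show that $R^{k+1}$ is strongly continuous with constant diagonal blocks. The second shows that $R^{k+1}\ge(\theta c/3)I$. So $R^{k+1}$ is admissible.

By (6) and (7), each of the three terms on the right contributes at most $4^{-k-2}$ to $\operatorname{Tr}(\Gamma R^{k+1})$. For the middle term, use
$$\operatorname{Tr}\big(\Gamma(R^k-\chi R^k\chi)\big)=\operatorname{Tr}\big(\Gamma(I-\chi^2)R^k\big),\qquad0\le I-\chi^2\le I-P_l .$$
Thus $\operatorname{Tr}(\Gamma R^{k+1})\le4^{-k-1}$ on $D$.

*Assembling the blocks.* The last bound gives
$$\sum_kS^k=\Gamma^{1/2}R\,\Gamma^{1/2}\qquad\text{in trace norm.}$$
Together with (7), it also shows that $K_i=\bigoplus_kK_i^k$ is an injective covariance operator on $\bigoplus_k\mathbb R^{d_k}$.

Since $\sum_kH_k^2=I$, the map $\mathcal Jh=(J_kH_kh)_k$ is an isometry of $\mathcal H_0$ into this space. Its range has infinite codimension, because $d_k>n_k$ for every $k$. We can therefore identify the space unitarily with $L^2(Y)\oplus L^2(X\setminus Y)$ so that $\mathcal J$ becomes the inclusion of $L^2(Y)$. By (B4), the barycenters are non-degenerate, and
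$$\mathcal J^*K_i\mathcal J=\sum_kS^k_{ii},\qquad\mathcal J^*\bar K(\xi)\mathcal J=\sum_k\sum_{i,j}\xi_i\xi_jS_{ij}^k(\xi).$$
These are the required identities. □

*Proof of Theorem 1.* (b) For each $\xi\in D$ there is a correlation matrix $\rho$ with $\xi^T\rho\,\xi=b(\xi)$. Mix each with a small amount of the identity and use a partition of unity. This gives a continuous family of positive definite correlation matrices $\rho(\xi)$ with
$$a(\xi):=\xi^T\rho(\xi)\,\xi<b(\xi)+c\le1-c .$$
Put $M'=(M-aI)/(1-a)$. Then $M'\ge0$ and $I-M'\ge cI$. Define
$$R_{ij}=M'+\rho_{ij}(I-M').$$
We have $R_{ii}=I$ and $R\ge c\,\lambda_{\min}(\rho)I$, so $R$ is admissible. Moreover,
$$\sum_{i,j}\xi_i\xi_jR_{ij}=M'+a(I-M')=M .$$
Prop. 8 now gives the required GPs.

(a) Given a coupling, let $Z_i:\mathcal H\to L^2(\mathbb P)$ be the isometry with $Z_iK_i^{1/2}h=\langle f_i,h\rangle$, and put $G_{ij}=Z_i^*Z_j$. Then $G$ is a positive operator on $\mathcal H^N$ with identity diagonal blocks. Conversely, every such $G$ comes from a Gaussian coupling. These operators form a compact metrizable set in the weak operator topology. On this set the objective
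$$\sum_{i,j}\xi_i\xi_j\operatorname{Tr}\big(K_i^{1/2}G_{ij}K_j^{1/2}\big)$$
is jointly continuous in $(\xi,G)$, since $K_j^{1/2}K_i^{1/2}$ is of trace class.

Under an optimal coupling, (B1) and (B2) show that each $f_i$ is a uniquely determined function of $\sum_j\xi_jf_j$, and conversely. So the optimal coupling is unique, and its operator $G(\xi)$ is weakly continuous in $\xi$. The coupling is Gaussian, because the Gaussian coupling with the same covariance is also optimal.

Each $f_j$ is a function of $f_i$, and Gaussian conditional expectations are linear. Hence all the $Z_i$ have the same range, and each $G_{ij}(\xi)$ is unitary. A weakly continuous family of unitaries is strongly continuous.

For $h\in\mathcal H_0$ we have $\|K_i^{1/2}h\|=\|\Gamma^{1/2}h\|$. So $K_i^{1/2}h=U_i\Gamma^{1/2}h$ for an isometry $U_i:\mathcal H_0\to\mathcal H$. Thus (3) holds with the strongly continuous family $M=\sum_{ij}\xi_i\xi_jU_i^*G_{ij}U_j$. For $\|h\|=1$,
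$$\langle Mh,h\rangle=\Big\|\sum_i\xi_iZ_iU_ih\Big\|^2\in[b(\xi),1],$$
because the $Z_iU_ih$ are unit vectors. □

**Lower bounds.** From now on $N=3$. Given a path of weights $\xi(t)$, we write $\bar f(t)$ for the barycenter. A function makes $q$ *swings* between levels $a<a'$ if there are $\tau_0<\dots<\tau_q$ at which it is alternately at most $a$ and at least $a'$, starting with either.

Feeding the output of one Gram–Schmidt step into the next doubles the number of swings, at the cost of three dimensions.

**Theorem 9.** *Let $\xi:[0,1]\to\Delta$ be continuous and non-constant, and let $0<\kappa\le\frac12\min_{i,t}\xi_i(t)$.*

*(a) Let $k\ge0$, $d=3k+8$ and $\varepsilon>0$. There are a unit vector $h\in\mathbb R^d$ and positive definite $d\times d$ matrices*
$$K_1,K_2,K_3\le\operatorname{diag}(1,1,1,\varepsilon,\dots,\varepsilon),$$
*each of trace at most 1, such that $\sigma_h(\bar f(t))$ makes $2^k$ swings between $\kappa/4$ and $3\kappa/4$. In particular, the curve $\bar f$ has $W_2$-length at least $2^{k-1}\kappa$.*

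*(b) Suppose that $\xi$ is affine. For any $d$, any three positive definite $d\times d$ matrices and any $h\in\mathbb R^d$, the function $\sigma_h(\bar f(t))$ makes at most $\nu(d):=5^{2d^2+2d+2}$ swings between any two levels.*

*Proof.* (a) Exchanging the indices 2 and 3 if necessary, assume that $\xi_2/\xi_1$ is non-constant. By uniform continuity, there is an interval $[t_0,t_1]$ on which
$$r_i(t)=\frac{\xi_i(t)/\xi_1(t)}{\xi_i(t_0)/\xi_1(t_0)}\in[0.9,1.1]\qquad(i=2,3),$$
and for which $r_2(t_1)\ne1$. Take $D=\xi([t_0,t_1])$ and $n=k+1$.

Start with $e_0,\dots,e_n$ in color 1, and add $y_0=e_0$ to color 2 by Lemma 4. For $l=1,\dots,n$, let $(i,j)=(2,3)$ if $l$ is odd and $(i,j)=(3,2)$ if $l$ is even. We maintain the following situation before stage $l$:

- the vectors of color $j$ span $\operatorname{span}(e_0,\dots,e_{l-2})$;
- the vectors of color $i$ span $\operatorname{span}(e_0,\dots,e_{l-1})$ and include $y_{l-1}$.

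At stage $l$, apply Lemma 4 in color $j$ with
$$u=r_iy_{l-1}-\beta_le_{l-1}+\alpha_le_l,\qquad\alpha_l>0,$$
and call the new vector $y_l$. Write $s_l=\langle y_l,e_l\rangle$. Then $u'=(r_is_{l-1}-\beta_l)e_{l-1}+\alpha_le_l$, so
$$s_0=1,\qquad s_l=\frac{\alpha_l}{\sqrt{\alpha_l^2+(r_is_{l-1}-\beta_l)^2}}\in(0,1]. \tag{8}$$
Apply Lemma 4 once more in color $j$, with $u=e_{l-1}$. Color $j$ then spans $\operatorname{span}(e_0,\dots,e_l)$, as the next stage requires.

Choose $\beta_1=1$, and choose $\alpha_1$ so small that $s_1(t_1)\le1/4$. Since $s_1(t_0)=1$, the function $s_1$ makes one swing between $1/4$ and 1.

For $l\ge2$, choose $\beta_l=1/2$ and $\alpha_l=1/20$. Where $s_{l-1}\le1/4$, we have $r_is_{l-1}-\beta_l\le-0.225$. Where $s_{l-1}=1$, we have $r_is_{l-1}-\beta_l\ge0.4$. In both cases (8) gives $s_l<1/4$. Between a point of each kind, $r_is_{l-1}-\beta_l$ vanishes somewhere, and there $s_l=1$. So each swing of $s_{l-1}$ gives two swings of $s_l$, and $s_n$ makes $2^k$ swings.

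The system has $3n+2$ labels, so Lemma 5 with $m=1$ works in dimension $3n+5=3k+8$. Let $j$ be the color of $y_n$. Mark $e_n$ in color 1, $y_n$ in color $j$, and any vector in the remaining color. Take
$$B_1=\frac{\kappa}{\xi_1(t_0)},\qquad B_j=-\frac{\kappa}{\xi_j(t_0)},$$
and zero for the remaining color. With $h=J(1)$, the lemma makes $\sigma_h(\bar f(t))$ uniformly as close as we wish on $[t_0,t_1]$ to
$$\kappa\,\frac{\xi_1(t)}{\xi_1(t_0)}\,\|e_n-r_jy_n\| . \tag{9}$$

The ratio $\xi_1(t)/\xi_1(t_0)$ lies in $[1/1.1,\,1/0.9]$. Where $s_n=1$, the norm in (9) is at most $0.1$, so (9) is at most $\kappa/9$. Where $s_n\le1/4$, the norm is at least $\sqrt{15}/4$, so (9) exceeds $0.87\kappa$. This gives the swings, and (1) gives the length. The bounds on $K_i$ follow from the first estimate of Lemma 5, since $3B_i^2\le3/4$.

(b) Suppose that there are $q\ge1$ swings between $a$ and $a'$, at points $\tau_0<\dots<\tau_q$. Put $\ell=(a+a')/2$. Consider the real algebraic set of tuples $(t,z,S,T_1,T_2,T_3)$, with $S$ and the $T_i$ symmetric, defined by (2) at $\xi(t)$ together with
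$$z^2=t(1-t),\qquad h^TSh=\ell^2 .$$
There are $p=2d^2+2d+2$ variables, and the equations have degree at most 3. Milnor's theorem [14] states that a real algebraic set in $\mathbb R^p$ defined by equations of degree at most $g$ has total Betti number at most $g(2g-1)^{p-1}$. So our set has at most $5^p$ connected components.

On this set, $S$ and the $T_i$ are invertible, so their signatures are constant on each component. By (B3), the components on which they are all positive definite project exactly onto $\{t:\sigma_h(\bar f(t))=\ell\}$. This level set meets each interval $(\tau_{l-1},\tau_l)$ and contains no $\tau_l$. It therefore has at least $q$ components, and $q\le5^p$. □

The oscillations in (a) are driven by coordinates of arbitrarily small variance. They can therefore be placed inside very smooth processes.

Call $g_1,g_2,g_3$ an *$n$-dimensional surrogate* if they are centered Gaussians that are supported on, and non-degenerate in, a common $n$-dimensional subspace of $\mathcal H$. The projections of non-degenerate GPs onto $n$ basis functions, as used in [12], are one example.

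**Theorem 10.** *Let $\Lambda$ be an injective covariance operator on $\mathcal H$, and let $\xi:[0,1]\to\Delta$ be affine and non-constant. Let $\varepsilon_n\to0$, and let $\omega:(0,1]\to(0,\infty)$ be non-decreasing with $\omega(0+)=0$. There are three non-degenerate GPs with $K_i\le\Lambda$ and non-degenerate barycenters such that:*

*(a) The ratio $W_2(\bar f(s),\bar f(t))/\omega(|s-t|)$ is unbounded on every subinterval of $[0,1]$ of positive length.*

*(b) For all sufficiently large $n$, every $n$-dimensional surrogate satisfies $\max_tW_2(\bar f(t),\bar g(t))>\varepsilon_n$.*

*(c) Choose any $n$-dimensional surrogate for each $n$, with barycenter $\bar g_n$. For every $t$ in a dense $G_\delta$ subset of $[0,1]$, we have $W_2(\bar f(t),\bar g_n(t))>\varepsilon_n$ for infinitely many $n$.*

*Proof.* Fix $\kappa$ as in Theorem 9. Let $I_1,I_2,\dots$ list the closed subintervals of $[0,1]$ with distinct rational endpoints, each infinitely often. Split an eigenbasis of $\Lambda$ into infinitely many triples and an infinite reserve. Let $\lambda_k$ be the smallest eigenvalue in the $k$th triple.

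Choose $n_0<n_1<\cdots$ such that $\varepsilon_n<\kappa\sqrt{\lambda_k}/4$ for all $n>n_{k-1}$. Then choose powers of two $q_k$ with
$$q_k>\nu(n_k),\qquad k\,\omega(1/q_k)\le\sqrt{\lambda_k}.$$

Theorem 9(a) produces $q_k$ swings inside $I_k$, in a dimension $d_k$ that does not depend on $\varepsilon$. Let block $k$ be spanned by the $k$th triple and the next $d_k-3$ vectors of the reserve. These blocks exhaust the eigenbasis. Taking $\varepsilon$ small in Theorem 9(a), we obtain matrices $K_i^k$ with $\lambda_kK_i^k\le\Lambda$ on block $k$. Put
$$K_i=\bigoplus_k\lambda_kK_i^k\le\Lambda .$$

By (B4), the barycenters are non-degenerate. They are $W_2$-continuous in $t$, since each block is continuous and has trace at most $\lambda_k$. For each $k$ there is a unit vector $h_k$ such that $\sigma_{h_k}(\bar f(t))$ makes $q_k$ swings in $I_k$ between $\kappa\sqrt{\lambda_k}/4$ and $3\kappa\sqrt{\lambda_k}/4$.

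One of these swings takes time at most $1/q_k$. By (1), the ratio in (a) is at least $\kappa k/2$ at its endpoints. Every subinterval contains $I_k$ for infinitely many $k$, so (a) follows.

Now take an $n$-dimensional surrogate with $n_{k-1}<n\le n_k$. We claim that
$$\max_{t\in I_k}W_2(\bar f(t),\bar g(t))\ge\kappa\sqrt{\lambda_k}/4>\varepsilon_n . \tag{10}$$
Otherwise, (1) shows that $\sigma_{h_k}(\bar g(t))$ makes $q_k>\nu(n)$ swings between two distinct levels. This contradicts Theorem 9(b), applied in the subspace of the surrogate to the projection of $h_k$. This proves (b).

Finally, for each $m$, the set of $t$ with $W_2(\bar f(t),\bar g_n(t))>\varepsilon_n$ for some $n\ge m$ is open. By (10), it is dense. Baire's theorem gives (c). □

## 4 Examples

**Regression setup.** We use the kernel regression of [12, App. B], with three observations at times $(t_1,t_2,t_3)=(-1,0,1)$ and a Gaussian kernel of bandwidth 2. The prediction at $t\in[-1,1]$ is the barycenter with weights
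$$\xi_i(t)\propto e^{-(t-t_i)^2/8}.$$
The unnormalized weights lie in $[e^{-1/2},1]$. So $\max_i\xi_i(t)\le(1+2e^{-1/2})^{-1}<1/2$, and $b(\xi(t))=0$. The path of weights is injective, since $\xi_3/\xi_1=e^{t/2}$.

**Prescribing the regression.**

**Corollary 11.** *Let $\Gamma$ be an injective covariance operator on $L^2(Y)$. Let $M_t$, $t\in[-1,1]$, be self-adjoint and strongly continuous, with $M_t\ge cI$ for some $c>0$. There are three non-degenerate GPs on $X$, equal in law on $Y$, whose regression has covariance $\Gamma^{1/2}M_t\Gamma^{1/2}$ on $Y$ for every $t\in[-1,1]$. Moreover, every $W_2$-continuous curve of centered GPs on $Y$, indexed by $[-1,1]$, is a uniform $W_2$-limit of such restricted regressions.*

*Proof.* Replace $(\Gamma,M_t)$ by $(C\Gamma,M_t/C)$, with $C$ so large that $M_t/C\le I/2$. Then apply Theorem 1(b) on $D=\xi([-1,1])$.

For a continuous curve with covariances $\Gamma_t$, the covariances $P_n\Gamma_tP_n+\Gamma/n$ have the required form. Their squared distance from $\Gamma_t$ is at most
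$$\operatorname{Tr}\big((I-P_n)\Gamma_t\big)+\frac{\operatorname{Tr}\Gamma}n ,$$
which tends to zero uniformly in $t$ by Dini's theorem. □

The choice $M_t=v(t)I$ gives the example in the introduction. For instance, $v$ may be nowhere differentiable.

**The size of a barycentric triangle.** The barycenters of three GPs form a family with two parameters. This does not bound the metric dimension of the family.

**Corollary 12.** *There are three non-degenerate GPs whose regression curve has infinite Hausdorff dimension in the metric $W_2$.*

*Proof.* By the Hahn–Mazurkiewicz theorem, there is a continuous surjection $t\mapsto(m_l(t))_{l\ge1}$ from $[-1,1]$ onto the Hilbert cube $[1,2]^{\mathbb N}$. In an eigenbasis $(e_l)$ of $\Gamma$, the family $M_t=\operatorname{diag}(m_l(t))$ is strongly continuous, so Corollary 11 applies.

For every $n$, the map $f\mapsto(\sigma_{e_l}(f))_{l\le n}$ is Lipschitz by (1). It sends the regression curve onto a box with non-empty interior in $\mathbb R^n$. The curve therefore has Hausdorff dimension at least $n$. □

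**Smooth observations.** In Theorem 10, let $X=[0,1]$, and let $\Lambda$ have the trigonometric eigenbasis with eigenvalues $e^{-l^2}$. The three GPs then have analytic sample paths. Each is within $O(e^{-n^2/2})$ in $W_2$ of its projection onto the first $n$ basis functions. Now take $\varepsilon_n=1/\log\log(n+3)$. For a dense set of weights on the segment, the barycenter of the projections misses the true barycenter by more than $\varepsilon_n$ for infinitely many $n$.

## 5 Discussion and future work

The continuity and convergence results for barycenters of GPs are qualitative, and the examples above show that this cannot be avoided under their assumptions. Non-degeneracy of the inputs and of the barycenter gives no rate, even together with an upper bound $K_i\le\Lambda$. Theorem 1 also bears on interpretation. A feature of the regressed uncertainty in one region need not reflect any difference between the observed laws in that region.

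Our examples are worst cases. They rely on nearly tied couplings and very poorly conditioned covariances, so they do not conflict with stability bounds that depend on conditioning. In Theorem 1(b), we choose the processes outside $Y$ and claim no regularity for them there beyond square integrability.

Two gaps remain. Theorem 1 does not decide which families without a uniform margin are realized exactly. In Theorem 9, the largest number of swings along a segment lies between $2^{d/3-O(1)}$ and $2^{O(d^2)}$. It would also be useful to know whether similar oscillations occur within a standard parametric family of stationary kernels.
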